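# A Sixth-Order Barrier for the Deviation from Orthonormality of Smoothed Oja Subspace Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how close to orthonormal the weight matrix of Oja's Subspace Network Learning (SNL) algorithm can be kept by smoothing its covariance estimate, for independent Gaussian patterns of fixed dimension. Delmas and Cardoso observed by simulation that exponential smoothing lowers the mean square deviation from orthonormality from order $\gamma^2$ to order $\gamma^4$, where $\gamma$ is the learning rate. We consider all time-invariant smoothers, linear or not, that forget the patterns older than $N$ steps and under which the algorithm satisfies a consistency condition. For $\gamma N\to\infty$, we prove that the deviation, averaged over the orientation of the eigenvectors, cannot remain below $(144K-o(1))/(\gamma^2N^6)$, where $K$ is an explicit function of the eigenvalues. Any smoother that reaches this bound has asymptotically at least $6/5$ of the mean square error of batch estimation from $N$ patterns. We then analyze linear smoothers with a stable learning rate, a local initialization and a boundedness safeguard, on a superpolynomial time horizon. In this setting a parabolic window attains both constants, and a family of windows attains the whole optimal tradeoff between misadjustment and mean deviation. Finally, in the same setting, we prove the $\gamma^4$ law of Delmas and Cardoso with its exact constant.

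# 1 Introduction

Oja's subspace rule [1] estimates the dominant invariant subspace of a covariance matrix without ever orthonormalizing its weight matrix $W_k$. The dynamics restore orthonormality, but with a constant learning rate $\gamma$ they do so only approximately. Three criteria therefore describe the performance of the rule: the learning speed, the misadjustment of $W_kW_k^T$, and the deviation from orthonormality $\mathrm E\|W_k^TW_k-I\|^2$.

Delmas and Cardoso [2] computed the asymptotic misadjustment of this SNL algorithm. They also introduced a *smoothed* SNL algorithm, driven by an exponential average of the outer products of the patterns. Their Gaussian approximation does not resolve the deviation from orthonormality, but their simulations gave it the order $\gamma^2$ without smoothing and $\gamma^4$ with smoothing. Both algorithms remember about $N=1/\gamma$ patterns, so one smoothing stage turns $N^{-2}$ into $N^{-4}$. This suggests that further stages, or nonlinear smoothers, might give $N^{-6}$, $N^{-8}$ and so on.

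We show that, for bounded learning rates, this sequence stops at $N^{-6}$, and we find the exact constant. The deviation from orthonormality is fed by the squared velocity of $W_k$. On the other hand, a consistent estimator with memory $N$ must follow a slowly rotating covariance matrix, so its velocity is an asymptotically unbiased estimator of the rotation speed. Such an estimator fluctuates even when nothing rotates. This argument applies to nonlinear smoothers, and it is precise enough to control the fourth moment of the velocity, on which the criterion of [2] depends.

Section 2 describes the algorithms and the related literature. Section 3 establishes the lower bounds, under the memory and consistency hypotheses (H1) and (H2). Section 4 gives exact asymptotics for safeguarded, locally initialized algorithms with linear windows, which show that the bounds are attained and prove the $\gamma^4$ law. Section 5 evaluates the formulas on an example from [2]. The lemmas are proved in the Appendix.

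We write $\|\cdot\|$ for the Frobenius norm and $\|A\|_p=(\mathrm E\|A\|^p)^{1/p}$ for the norm of $\mathbb L^p$. Inequalities between symmetric matrices refer to the positive semidefinite order. Rows and columns are split into the first $r$ and the last $n-r$, giving blocks $[A]_{11}$, $[A]_{21}$ of an $n\times n$ matrix and $[W]_1$, $[W]_2$ of an $n\times r$ matrix. The indices $i,i',j$ always satisfy $i,i'\le r<j$. The positive constants $c,C$ may change from line to line, and $o_P(1)$ denotes a term that tends to zero in probability.

# 2 The SNL algorithm with a general smoother

## 2.1 The algorithms

The patterns $x_k\in\mathbb R^n$, $k\in\mathbb Z$, are independent, Gaussian and centered. Their covariance $R_x$ has fixed eigenvalues
$$\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_n>0,\qquad 1\le r<n,$$
and $P_*$ is the projector onto its dominant $r$-dimensional subspace. We study the $n\times r$ recursion
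$$W_{k+1}=W_k+\gamma\,(I-W_kW_k^T)R_kW_k, \tag{2.1}$$
where $R_k$ is a symmetric estimate of $R_x$. We put
$$P_k=W_kW_k^T,\qquad D_k=W_k^TW_k-I,\qquad \Delta_k=W_{k+1}-W_k .$$
The SNL algorithm uses $R_k=x_kx_k^T$. The smoothed SNL algorithm of [2] uses
$$R_{k+1}=R_k+\alpha\gamma\,(x_kx_k^T-R_k). \tag{2.2}$$

**Lemma 1** *Every solution of (2.1) satisfies*
$$D_{k+1}=D_k-\gamma\left(D_kW_k^TR_kW_k+W_k^TR_kW_kD_k\right)+\Delta_k^T\Delta_k. \tag{2.3}$$
*If $0\le\gamma R_k\le2I$ and $W_k^TW_k\le2I$, then $W_{k+1}^TW_{k+1}\le2I$.*

The second assertion is the analogue, for a matrix $R_k$ of any rank, of Karhunen's boundedness condition [3].

Let $\Lambda=\mathrm{Diag}(\lambda_1,\dots,\lambda_n)$ and $\Lambda_1=[\Lambda]_{11}$, and define
$$\delta_{ij}=\lambda_i-\lambda_j,\qquad \sigma_{ij}^2=\frac{\lambda_i\lambda_j}{\delta_{ij}^2},\qquad B=2\sum_{i,j}\sigma_{ij}^2 .$$
The batch estimate of $P_*$ from $N$ patterns has asymptotic mean square error (MSE) $B/N$ [2, eq. (3.45)]. Let $G$ be an $(n-r)\times r$ matrix with independent entries $G_{ji}\sim\mathcal N(0,\sigma_{ij}^2)$, and let $\mathcal L(Z)=\Lambda_1Z+Z\Lambda_1$. The inverse
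$$\mathcal L^{-1}(Z)=\int_0^\infty e^{-t\Lambda_1}Ze^{-t\Lambda_1}dt$$
preserves the semidefinite order. Our main constant is
$$K\stackrel{\rm def}=\mathrm E\|\mathcal L^{-1}(G^TG)\|^2=\sum_i\Big(\sum_j\frac{\sigma_{ij}^2}{2\lambda_i}\Big)^2+\sum_{i,i',j}\frac{(1+1_{i=i'})\,\sigma_{ij}^2\sigma_{i'j}^2}{(\lambda_i+\lambda_{i'})^2}. \tag{2.4}$$

## 2.2 Connections with other work

Deviations from orthonormality of several neural subspace algorithms are compared in [2] and [4]; see [5] for a survey of subspace tracking. We know of no earlier proof of the $\gamma^4$ law and of no lower bound over smoothers. The deviation can be removed by changing the update (2.1), as in the orthogonal Oja algorithm [6]. Corollary 2 below gives the form of our bound that applies to exactly orthonormal trackers. Recent analyses of streaming principal component analysis, such as [7] and [8], concern the estimation error of explicitly normalized iterations.

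For *linear* averages, the role of the parabolic window is classical. It converts increments into the least squares estimate of a slope, with variance factor $12/N^3$, as in Kay's frequency estimator [9]. Kravitz and Steinerberger [10] and Richardson [11] find the smoothest linear averages for worst-case criteria. Our lower bound covers nonlinear smoothers and a quartic criterion. Its proof borrows local asymptotic normality [12] and the completeness argument of Lehmann and Scheffé [13]. The idea of working with $P_k$ in local coordinates comes from [2].

# 3 Asymptotic lower bounds

## 3.1 Hypotheses and results

The constant smoother $R_k\equiv R_x$ has no fluctuations, so a lower bound must prevent the smoother from knowing the eigenvectors. We therefore take $x_k=Uz_k$, where the $z_k$ are independent $\mathcal N(0,\Lambda)$ vectors and $U$ is an independent, uniformly distributed orthogonal matrix. Thus $R_x=U\Lambda U^T$. The smoother may know the eigenvalues.

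Consider a sequence of algorithms (2.1) indexed by $N\to\infty$, with learning rates $\gamma=\gamma_N$. Each is observed at $N+1$ consecutive times, which we label $0,\dots,N$. The matrices $W_0$ and $R_k$ are arbitrary random matrices, subject to two conditions that hold uniformly in $0\le k\le N$.

**(H1) Memory $N$.** There is a measurable function $\Phi_N$ with symmetric values, depending on neither $k$ nor $U$, such that
$$\mathrm E\|R_k-\Phi_N(x_{k-1},\dots,x_{k-N})\|^2=o(1/N).$$

**(H2) Consistency.** With $\rho_k=\|R_k-R_x\|+\|P_k-P_*\|$, for every $\zeta>0$,
$$\mathrm E[\rho_k^2\,1_{\rho_k>\zeta}]=o(N^{-3/4}).$$

Hypothesis (H1) fixes the learning speed: the influence of older patterns is negligible compared with the statistical error of $N$ patterns. Hypothesis (H2) holds whenever $\mathrm E\rho_k^2=O(1/N)$, and it implies $\mathrm E\rho_k^2\to0$.

If $\Phi_N$ commutes with orthogonal changes of coordinates, as every linear window does, the results hold for each fixed $R_x$. To see this, rotate the whole trajectory by an independent $U$.

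Define the deviation $d^2$, the misadjustment $m$ relative to batch estimation, and the normalized mean deviation $q$ by
$$d^2=\max_k\mathrm E\|D_k\|^2,\qquad m=\frac NB\max_k\mathrm E\|P_k-P_*\|^2,\qquad q=\frac{4\gamma N^3}{B}\max_k\mathrm E\,\mathrm{Tr}[R_x(P_k^2-P_k)].$$
The maxima are over $0\le k\le N$ and are superfluous in a stationary regime. Since $P_k^2-P_k=W_kD_kW_k^T$, the quantity $q$ measures a weighted trace of $D_k$, and
$$|q|\le C\gamma N^3(d+d^2). \tag{3.1}$$

**Theorem 1** *If (H1) and (H2) hold and $\gamma N\to\infty$, then*
$$\liminf_{N\to\infty}\gamma^2N^6d^2\ge144K. \tag{3.2}$$

**Theorem 2** *Suppose in addition that $\gamma^2N^6d^2$ is bounded. Then for every $\kappa>0$,*
$$\liminf_{N\to\infty}\,(q+\kappa^2m)\ge F(\kappa)\stackrel{\rm def}=\frac{\kappa^3}{\kappa-2\tanh(\kappa/2)}. \tag{3.3}$$
*If $\gamma^2N^6d^2\to144K$, then $\liminf m\ge6/5$.*

## 3.2 Derivation of the bounds

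From now on matrices are expressed in the eigenbasis, so that $R_x=\Lambda$ and $P_*=\mathrm{Diag}(I_r,0)$. We fix $0<\eta<1/2$ and put
$$L=\lfloor\eta N\rfloor,\qquad c_\eta=\sqrt{12}\,(1+\eta)^{-3/2}.$$

### 3.2.1 Velocity of an estimator with finite memory

The first step does not involve Oja's rule.

**Lemma 2** *Let $\Psi_k=U^T\psi_N(x_{k-1},\dots,x_{k-N})U$, where the measurable matrix functions $\psi_N$ are uniformly bounded and $\Psi_0\to P_*$ in probability. Let $V_N$ be bounded in $\mathbb L^2$, with*
$$\Big\|V_N-\frac{N^{3/2}}L[\Psi_L-\Psi_0]_{21}\Big\|_{3/2}\to0 .$$

*(a) There are matrices $G_N$, converging in law to $G$, such that every subsequential limit in law $(V,G)$ of $(V_N,G_N)$ satisfies*
$$\mathrm E[V\mid G]=c_\eta G. \tag{3.4}$$

*(b) Suppose also that $Y_N$ is bounded in $\mathbb L^2$ and $\|Y_N-\sqrt N[\Psi_0]_{21}\|_{3/2}\to0$. Then every subsequential limit in law $(V,Y)$ of $(V_N,Y_N)$ satisfies*
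$$\mathrm E\|V\|^2+\kappa^2\mathrm E\|Y\|^2\ge\tfrac12B\,F_\eta(\kappa), \tag{3.5}$$
*where $F_\eta(\kappa)$ depends only on $\eta$ and $\kappa$ and tends to $F(\kappa)$ as $\eta\to0$.*

By (3.4), the limiting velocity is a fixed Gaussian matrix plus conditionally centered noise. Such noise cannot decrease any convex criterion.

### 3.2.2 A Lyapunov inequality

The second step links this velocity to the deviation from orthonormality. In the next lemma, $Z$ is the limit of a rescaled time average of $D_k$.

**Lemma 3** *Under the hypotheses of Theorem 1, suppose that along a subsequence $\gamma^2N^6d^2\to A<\infty$, $q\to q_\infty$ and $m\to m_\infty\le\infty$. Then there are random matrices $V,G,Z$, with $Z$ symmetric, that satisfy (3.4) and*
$$\mathcal L(Z)\ge V^TV,\qquad \mathrm E\|Z\|^2\le A,\qquad \mathrm E\,\mathrm{Tr}\,\mathcal L(Z)\le\tfrac12Bq_\infty. \tag{3.6}$$
*If $m_\infty<\infty$, there is also a matrix $Y$ that satisfies (3.5) and $\mathrm E\|Y\|^2\le\frac12Bm_\infty$.*

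### 3.2.3 Solution of the Lyapunov inequality

**Proof of Theorem 1** Suppose that the lower limit $A$ in (3.2) is finite. By (3.1), we can choose a subsequence as in Lemma 3. Put
$$\bar Z=\mathrm E[Z\mid G],\qquad Z_0=c_\eta^2\,\mathcal L^{-1}(G^TG).$$
Equations (3.4) and (3.6) and the conditional Jensen inequality give
$$\mathcal L(\bar Z)\ge\mathrm E[V^TV\mid G]\ge c_\eta^2G^TG .$$
Hence $\bar Z\ge Z_0\ge0$, so $\mathrm{Tr}[Z_0(\bar Z-Z_0)]\ge0$. It follows that
$$A\ge\mathrm E\|\bar Z\|^2\ge\frac{144K}{(1+\eta)^6}+\mathrm E\|\bar Z-Z_0\|^2. \tag{3.7}$$
Letting $\eta\to0$ proves the theorem. ∎

**Proof of Theorem 2** For either assertion, choose a subsequence as in Lemma 3 that realizes the lower limit. Since $q$ is bounded, we may assume $m_\infty<\infty$. By (3.6), $\mathrm E\|V\|^2\le\frac12Bq_\infty$. Then (3.5) gives $q_\infty+\kappa^2m_\infty\ge F_\eta(\kappa)$, and (3.3) follows as $\eta\to0$.

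If $A=144K$, then (3.7) gives $\mathrm E\|\bar Z-Z_0\|^2=O(\eta)$. Therefore
$$\mathrm E\|V\|^2\le\mathrm E\,\mathrm{Tr}\,\mathcal L(\bar Z)\le6B+O(\sqrt\eta).$$
Inserting this in (3.5) and letting $\eta\to0$ yields $12+\kappa^2m_\infty\ge F(\kappa)$. Since $F(\kappa)=12+\frac65\kappa^2+O(\kappa^4)$, letting $\kappa\to0$ gives $m_\infty\ge6/5$. ∎

## 3.3 Analysis of the results

First, batch efficiency is incompatible with the optimal order of deviation. The inequality $\tanh t\ge t/(1+t)$ gives $F(\kappa)\ge\kappa^2+2\kappa$. Under the hypotheses of Theorem 2, the choice $\kappa=1/\beta$ shows that
$$\limsup m\le1+\beta\quad\Longrightarrow\quad\liminf q\ge1/\beta .$$
In view of (3.1), under the hypotheses of Theorem 1, $m\to1$ forces $\gamma^2N^6d^2\to\infty$.

Second, the order $\gamma^4$ cannot be improved as long as the memory is tied to $1/\gamma$, as it is in [2].

**Corollary 1** *Let $\gamma\to0$. On a block of more than $\gamma^{-2}$ consecutive times, suppose that $\mathrm E\rho_k^2=O(\gamma)$ uniformly, and that (H1) holds for every choice of $N\le\gamma^{-2}$ with $\gamma N\to\infty$. Then, the maximum being taken over the block,*
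$$\liminf\gamma^{-4}\max_k\mathrm E\|D_k\|^2>0.$$

*Proof.* Otherwise the maximum equals $\beta\gamma^4$ with $\beta\to0$ along a subsequence. Let $\gamma N\to\infty$ so slowly that $\beta(\gamma N)^6\to0$ and $\gamma N^{3/4}\to0$. Then (H2) holds and $\gamma^2N^6d^2\to0$, which contradicts Theorem 1. ∎

Third, exact orthonormalization does not remove the underlying fluctuation.

**Corollary 2** *Let $P_0,\dots,P_N$ be orthogonal projectors produced by any method. If they satisfy (H1) in place of $R_k$, and $P_0\to P_*$ in probability, then*
$$\liminf N^3\max_{k<N}\mathrm E\|P_{k+1}-P_k\|^2\ge12B .$$

*Proof.* Projecting $\Phi_N$ onto a Frobenius ball that contains all projectors makes it bounded and preserves (H1). Take $V_N=N^{3/2}[P_L-P_0]_{21}/L$. Then $2\mathrm E\|V_N\|^2\le N^3\max_k\mathrm E\|P_{k+1}-P_k\|^2$. Along a subsequence on which the right side is bounded, (3.4) and Fatou's lemma give $\liminf 2\mathrm E\|V_N\|^2\ge c_\eta^2B$. Let $\eta\to0$. ∎

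# 4 Asymptotic performance of linear windows

## 4.1 Local characterization of the deviation

We now fix $R_x$ and consider the stationary smoothers
$$\hat R_k=\sum_{l\ge1}h_l\,x_{k-l}x_{k-l}^T,\qquad h_l\ge0,\qquad\sum_lh_l=1,\qquad\max_lh_l=O(1/N),$$
with $h_0=0$. Here $N\to\infty$ is a time scale, not necessarily an integer. Throughout this section we assume the following.

* **Learning rate.** We have $c/N\le\gamma\le\gamma_0$ for a fixed $\gamma_0<1/\lambda_1$. The value $1/\lambda_1$ is the linear stability limit of (2.1) with $R_k=R_x$.
* **Safeguard.** We use $R_k=\hat R_k$ if $\gamma\hat R_k\le2I$, and $R_k=0$ otherwise.
* **Initialization.** We have $W_0^TW_0\le2I$. Moreover $\|P_0-P_*\|\le\zeta_1$ outside an event of probability $O(e^{-cN})$, where $\zeta_1>0$ is a small constant depending on $\Lambda$ and $\gamma_0$. The $r$ dominant unit eigenvectors of $\hat R_0$ are an admissible choice.
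* **Time range.** All statements hold uniformly for $\gamma^{-1}\log^2N\le k\le e^{\sqrt N}$.

By Lemma 1, $W_k$ stays bounded. Let $\bar X_k$ be the stationary solution of
$$(\bar X_{k+1})_{ji}=(1-\gamma\delta_{ij})(\bar X_k)_{ji}+\gamma(\hat R_k)_{ji}, \tag{4.1}$$
and define
$$\bar v_k=\bar X_{k+1}-\bar X_k,\qquad \bar S_k=\sum_{l\ge0}(\mathrm{Id}-\gamma\mathcal L)^l\big(\bar v_{k-1-l}^T\bar v_{k-1-l}\big). \tag{4.2}$$
Put $\nu^2=\mathrm E\|\bar v_k\|^2$ and $\omega^2=\sum_{l\ge0}(h_{l+1}-h_l)^2$.

**Lemma 4** *Suppose that $\nu\ge N^{-2}$ and $\min(\gamma/N,\ \omega/\sqrt N)=o(\nu)$. Then $\|\bar S_k\|_2=O(\nu^2/\gamma)$, and there are random orthogonal matrices $Q_k$ such that*
$$\|Q_kD_kQ_k^T-\bar S_k\|_2=o(\nu^2/\gamma).$$
*Moreover,*
$$\mathrm E\,\mathrm{Tr}[\Lambda(P_k^2-P_k)]=\mathrm E\,\mathrm{Tr}(\Lambda_1\bar S_k)+o(\nu^2/\gamma),\qquad \mathrm E\|P_k-P_*\|^2=2\mathrm E\|\bar X_k\|^2+o(1/N).$$

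We shall repeatedly use a consequence of Rosenthal's inequality. For independent, identically distributed, centered variables $\xi_l$ with moments of all orders,
$$\Big\|\sum_la_l\xi_l\Big\|_p\le C_p\Big(\sum_la_l^2\Big)^{1/2}. \tag{4.3}$$

## 4.2 Windows that attain the bounds

We say that the weights have the *smooth profile* $h\ne0$ if the step functions
$$t\mapsto Nh_{\lceil Nt\rceil},\qquad t\mapsto N^2\big(h_{\lceil Nt\rceil}-h_{\lceil Nt\rceil-1}\big)$$
converge in $\mathbb L^2(0,\infty)$ to $h$ and $h'$. Put $J=\int h'^2$. Then $\omega^2\sim J/N^3$ and $\sum h_l^2\sim N^{-1}\int h^2$. The condition on $\max h_l$ is automatic, since $h_l^2\le2\omega(\sum h_l^2)^{1/2}$.

**Theorem 3** *Under the assumptions of Section 4.1, suppose that the weights have a smooth profile and $\gamma N\to\infty$. Then*
$$\gamma N^3Q_kD_kQ_k^T\longrightarrow J\,\mathcal L^{-1}(G^TG)\quad\text{in law},$$
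*and on any block within the stated time range,*
$$\gamma^2N^6d^2\to J^2K,\qquad q\to J,\qquad m\to\int h^2. \tag{4.4}$$

*Proof.* Let $g_k$ have entries $(\hat R_{k+1}-\hat R_k)_{ji}/\delta_{ij}$. By (4.3), $\|g_k\|_p=O(N^{-3/2})$. By (4.3) and the continuity of translations in $\mathbb L^2$, $\|g_{k-l}-g_k\|_p=o(N^{-3/2})$ whenever $l=o(N)$.

Taking differences in (4.1) gives
$$(\bar v_k)_{ji}=\sum_{l\ge0}\gamma\delta_{ij}(1-\gamma\delta_{ij})^l\,(g_{k-1-l})_{ji}.$$
These weights sum to one and decay on the scale $1/\gamma=o(N)$. Hence $\bar v_k=g_k+o(N^{-3/2})$ in every $\mathbb L^p$. In particular $\nu$ is of order $\omega$, so Lemma 4 applies. The same argument, applied to (4.2) and (4.1), gives in every $\mathbb L^p$
$$\bar S_k=\gamma^{-1}\mathcal L^{-1}(g_k^Tg_k)+o(\gamma^{-1}N^{-3}),\qquad(\bar X_k)_{ji}=(\hat R_k)_{ji}/\delta_{ij}+o(N^{-1/2}).$$

The products $z_{k,i}z_{k,j}$ are uncorrelated, with variances $\lambda_i\lambda_j$. The $\mathbb L^2$ convergence of the step functions implies $\max_l|h_{l+1}-h_l|=o(\omega)$. Lindeberg's theorem therefore gives $N^{3/2}g_k\to\sqrt J\,G$ in law, and all moments converge by (4.3). The conclusions follow from Lemma 4, (2.4) and $\mathrm E\,\mathrm{Tr}[\Lambda_1\mathcal L^{-1}(G^TG)]=B/4$. ∎

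If such a window is supported on $\{1,\dots,N\}$, it satisfies (H1) exactly, and it satisfies (H2) because $\mathrm E\rho_k^2=O(1/N)$. We give three examples.

**The parabolic window.** The weights
$$h_l=\frac{6\,l\,(N+1-l)}{N(N+1)(N+2)},\qquad1\le l\le N,$$
have the profile $6t(1-t)$ on $[0,1]$, for which $J=12$ and $\int h^2=6/5$. Thus
$$\mathrm E\|W_k^TW_k-I\|^2\sim\frac{144K}{\gamma^2N^6},\qquad\mathrm E\|P_k-P_*\|^2\sim\frac{6B}{5N}. \tag{4.5}$$
The constants $144K$ and $6/5$ of Section 3 are therefore both exact. The optimal window does not depend on the eigenvalues.

**The optimal tradeoff.** Take $h_l$ proportional to $u(l/(N+1))$ for $1\le l\le N$, where
$$u(t)=1-\frac{\cosh\kappa(t-\frac12)}{\cosh(\kappa/2)}.$$
This function vanishes at $0$ and $1$ and solves $-u''+\kappa^2u=\kappa^2$. Hence $\int u'^2+\kappa^2\int u^2=\kappa^2\int u$, and the profile $h=u/\int u$ satisfies
$$J+\kappa^2\int h^2=\frac{\kappa^2}{\int u}=F(\kappa).$$
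So (3.3) is attained for every $\kappa$. As $\kappa$ goes from $0$ to $\infty$, $\int h^2$ passes continuously from $6/5$ to $1$. These windows therefore give the least limiting value of $q$ allowed by Theorem 2 for every misadjustment in $(1,6/5)$.

**Two exponential stages.** The sixth order can be reached without storing past patterns. The recursions
$$R'_{k+1}=R'_k+\varepsilon(x_kx_k^T-R'_k),\qquad\hat R_{k+1}=\hat R_k+\varepsilon(R'_{k+1}-\hat R_k)$$
give $h_l=\varepsilon^2l(1-\varepsilon)^{l-1}$. With $N=1/\varepsilon$, the profile is $te^{-t}$ and $J=\int h^2=1/4$. For $\varepsilon=o(\gamma)$, the deviation is asymptotic to $K\varepsilon^6/(16\gamma^2)$ and the MSE to $B\varepsilon/4$.

## 4.3 Study of the exponential window

The stationary version of (2.2) has weights $h_l=\varepsilon(1-\varepsilon)^{l-1}$, with $\varepsilon=\alpha\gamma$. They jump at the origin, so they have no smooth profile. Define
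$$c_{ij}(t)=\frac{\alpha^2\lambda_i\lambda_j}{2}\,\frac{\alpha e^{-\alpha t}-\delta_{ij}e^{-\delta_{ij}t}}{\alpha^2-\delta_{ij}^2},$$
extended by continuity when $\alpha=\delta_{ij}$.

**Theorem 4** *Under the assumptions of Section 4.1, with $N=1/\varepsilon$, let $\varepsilon=\alpha\gamma\to0$ with $\alpha$ bounded above. Then the smoothed SNL algorithm satisfies*
$$c\,\varepsilon^4\le\mathrm E\|D_k\|^2\le C\varepsilon^4 .$$
*If $\alpha$ is fixed, then $\mathrm E\|D_k\|^2\sim K_\alpha\gamma^4$, where*
$$K_\alpha=\sum_i\Big(\sum_j\frac{\alpha^2\lambda_j}{4(\alpha+\delta_{ij})}\Big)^2+\sum_{i,i',j}\frac{1+1_{i=i'}}{\lambda_i+\lambda_{i'}}\int_0^\infty e^{-(\lambda_i+\lambda_{i'})t}c_{ij}(t)c_{i'j}(t)\,dt. \tag{4.6}$$

*Proof.* Each entry of $\bar X_k$ is a second-order autoregression with roots $1-\varepsilon$ and $1-\gamma\delta_{ij}$ and innovation variance $\gamma^2\varepsilon^2\lambda_i\lambda_j$. Its increments have variance
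$$\mathrm E(\bar v_k)_{ji}^2=\frac{2\gamma^2\varepsilon^2\lambda_i\lambda_j}{(2-\varepsilon)(2-\gamma\delta_{ij})(\varepsilon+\gamma\delta_{ij}-\varepsilon\gamma\delta_{ij})}.$$
Thus $\nu^2$ is of exact order $\gamma\varepsilon^2$. Since $\omega=O(\varepsilon)$,
$$\nu^{-1}\min(\gamma/N,\ \omega/\sqrt N)\le C\min\big(\sqrt\gamma,\ \sqrt{\varepsilon/\gamma}\big)\le C\varepsilon^{1/4},$$
and Lemma 4 applies. It gives the upper bound. The lower bound follows from $\mathrm E\,\mathrm{Tr}\,\mathcal L(\bar S_k)=\nu^2/\gamma$.

Now fix $\alpha$ and write $\delta=\delta_{ij}$. We have $(\bar v_k)_{ji}=\sum_{l\ge1}a_lz_{k-l,i}z_{k-l,j}$, where
$$a_l=\gamma\varepsilon\Big[(1-\varepsilon)^{l-1}-\gamma\delta\sum_{s=0}^{l-2}(1-\gamma\delta)^s(1-\varepsilon)^{l-2-s}\Big].$$
These coefficients satisfy $|a_l|\le C\gamma^2e^{-c\gamma l}$. As $\gamma l\to t$, the ratio $a_l/\gamma^2$ tends to $\alpha(\alpha e^{-\alpha t}-\delta e^{-\delta t})/(\alpha-\delta)$. By dominated convergence,
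$$\gamma^{-3}\,\mathrm E[(\bar v_k)_{ji}(\bar v_{k+l})_{ji}]\to c_{ij}(t)\qquad\text{as }\gamma l\to t\ge0.$$
Distinct entries are uncorrelated at all lags. All joint fourth cumulants are $O(\gamma^7)$, whereas products of two covariances are on the scale $\gamma^6$.

We expand the square of (4.2) into pairings and cumulants and use dominated convergence again. With $\mu=\lambda_i+\lambda_{i'}$, this gives
$$\gamma^{-4}\mathrm E(\bar S_k)_{ii'}^2\to\int_0^\infty\!\!\int_0^\infty e^{-\mu(s+t)}\Big[1_{i=i'}\Big(\sum_jc_{ij}(0)\Big)^2+(1+1_{i=i'})\sum_j(c_{ij}c_{i'j})(|s-t|)\Big]ds\,dt.$$
Integrating and summing over $i,i'$ yields (4.6). ∎

This proves the slope $4$ found by simulation in [2, Fig. 4]. It also shows that letting $\alpha$ tend to zero does not improve the order of the deviation relative to the memory $1/\varepsilon$.

# 5 Numerical illustration

The first experiment of [2] uses $r=2$ and $R_x=\mathrm{Diag}(1.75,\,1.5,\,0.5,\,0.25)$. For these values, $B\approx3.489$ and $K\approx0.439$. The table evaluates the leading terms of our formulas; it does not report simulations. The MSE in the first row comes from [2, eq. (3.47)], and the bound in that row keeps only the first sum of (4.6).

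| Smoother | MSE $M$ | Deviation | Deviation in terms of $M$ |
|---|---|---|---|
| One exponential stage, $\alpha=1$ | $0.936\,\gamma$ | $K_1\gamma^4$ | more than $0.019\,M^4$ |
| Two exponential stages, $\gamma=0.5$ | $0.872\,\varepsilon$ | $0.110\,\varepsilon^6$ | $0.25\,M^6$ |
| Parabolic window, $\gamma=0.5$ | $4.19/N$ | $253/N^6$ | $0.047\,M^6$ |

The last two rows differ from the first in two ways: the window has no jump, and the learning rate is not tied to the memory. Theorem 4 and Corollary 1 show that neither change suffices alone.

# 6 Conclusion

For independent Gaussian patterns, under (H1), (H2) and $\gamma N\to\infty$, no smoother can keep the deviation from orthonormality of the SNL update asymptotically below $144K/(\gamma^2N^6)$. A parabolic window attains this value. It costs 20% in misadjustment relative to batch estimation, and no smoother that attains the bound costs less. The fourth order observed by Delmas and Cardoso is exact, and it is optimal when the memory is of order $1/\gamma$.

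The lower bounds require no particular initialization and no safeguard. The matching asymptotics are proved for a local initialization, with a safeguard, up to time $e^{\sqrt N}$. Temporally correlated patterns are not covered.

# Appendix

**Proof of Lemma 1** Drop the index $k$ and put $A=\gamma R$ and $M=W^TAW$. Then $W^T\Delta=-DM$, and expanding $(W+\Delta)^T(W+\Delta)$ gives (2.3). Writing the next iterate as $W'=W(I-M)+AW$, we also obtain
$$2I-W'^TW'=(I-M)(2I-W^TW)(I-M)+W^T(2A-A^2)W .$$
Under the stated conditions, both terms on the right are positive semidefinite. ∎

**Proof of Lemma 2** *(a)* Let $\bar k$ be the mean of the indices $k=-N,\dots,L-1$. With sums over these indices, set
$$s^2=\sum_k(k-\bar k)^2,\qquad a_k=\frac{k-\bar k}{s},\qquad (G_N)_{ji}=\sum_ka_k\frac{z_{k,i}z_{k,j}}{\delta_{ij}}.$$
We have $\sum a_k^2=1$, $\max|a_k|=O(N^{-1/2})$ and $N^{3/2}/s\to c_\eta$. By Lindeberg's theorem, $G_N\to G$ in law.

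Fix an $(n-r)\times r$ matrix $H$, and let $\Omega$ be the skew-symmetric matrix with zero diagonal blocks and $[\Omega]_{21}=H$. The density of $\mathcal N(0,e^{a\Omega}\Lambda e^{-a\Omega})$ with respect to $\mathcal N(0,\Lambda)$ is
$$\ell(a,z)=\exp\Big(-\tfrac12z^T\big(e^{a\Omega}\Lambda^{-1}e^{-a\Omega}-\Lambda^{-1}\big)z\Big),$$
and
$$\partial_a\ell(0,z)=\sum_{i,j}\frac{H_{ji}}{\sigma_{ij}^2}\,\frac{z_iz_j}{\delta_{ij}}. \tag{A.1}$$
Put $\ell_N=\prod_k\ell(a_k,z_k)$ and $\mathrm E_H[\,\cdot\,]=\mathrm E[\ell_N\,\cdot\,]$. Under this law, the covariance of the patterns rotates at constant speed, while $U$ remains uniform and independent of the $z_k$.

For each $p$, the function $a\mapsto\mathrm E\,\ell(a,z)^p$ is smooth near $0$, with value $1$ and derivative $0$ there. It is thus at most $\exp(C_pa^2)$ near $0$, so $\ell_N$ is bounded in $\mathbb L^p$ for large $N$. Taylor's formula and the law of large numbers give
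$$\log\ell_N=\langle H,G_N\rangle+\text{const}+o_P(1),\qquad\langle H,G\rangle\stackrel{\rm def}=\sum_{i,j}\frac{H_{ji}G_{ji}}{\sigma_{ij}^2}.$$
Since $\mathrm E\ell_N=1$, uniform integrability identifies the constant as $-\frac12\langle H,H\rangle$.

Let $O=\exp(L\Omega/s)$. Under $\mathrm E_H$, the window $(z_{L-l})_{1\le l\le N}$ has the law of $(Oz_{-l})_{1\le l\le N}$. Because $UO$ is uniform, $\Psi_L$ has the law of $O\Psi_0O^T$. Moreover, $\mathrm E_H\Psi_0\to P_*$ by the Cauchy–Schwarz inequality. Consequently
$$\mathrm E_H[\Psi_L-\Psi_0]=O(\mathrm E_H\Psi_0)O^T-\mathrm E_H\Psi_0=\frac Ls\big(\Omega P_*-P_*\Omega+o(1)\big).$$
The $21$ block of $\Omega P_*-P_*\Omega$ is $H$. Hölder's inequality with exponents $3$ and $3/2$ then gives $\mathrm E[\ell_NV_N]\to c_\eta H$.

The products $\ell_NV_N$ are uniformly integrable. Passing to the limit, we obtain for every $H$
$$\mathrm E\big[Ve^{\langle H,G\rangle-\langle H,H\rangle/2}\big]=c_\eta H=\mathrm E\big[c_\eta G\,e^{\langle H,G\rangle-\langle H,H\rangle/2}\big].$$
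Uniqueness of Laplace transforms gives (3.4).

*(b)* Fix $(i,j)$ and put
$$\xi_k=\frac{z_{k,i}z_{k,j}}{\sqrt{\lambda_i\lambda_j}},\qquad y_k=\sqrt N(\Psi_k)_{ji}.$$
Let $H$ have a single nonzero entry $H_{ji}=1$. Rotating all of $z_{-N},\dots,z_{-1}$ by the same matrix $e^{a\Omega}$ changes $\mathrm E\Psi_0$ into $e^{a\Omega}(\mathrm E\Psi_0)e^{-a\Omega}$. We differentiate at $a=0$, which is allowed because $\Psi_0$ is bounded. By (A.1),
$$N^{-1/2}\sum_{k=-N}^{-1}\mathrm E[y_0\xi_k]\to\sigma_{ij}. \tag{A.2}$$

Let $\varphi(t)=\sinh\big(\kappa(t+\frac12)\big)/\big(\kappa\cosh(\kappa/2)\big)$, and define
$$\Sigma_1=N^{-1/2}\sum_{k=-N}^{L-1}\varphi(\tfrac kN)\,\xi_k,\qquad\Sigma_2=N^{-1/2}\sum_{k=-N}^{-1}\Big(1-\tfrac NL\big[\varphi(\tfrac{k+L}N)-\varphi(\tfrac kN)\big]\Big)\xi_k .$$
By stationarity, $\mathrm E[y_L\xi_{k+L}]=\mathrm E[y_0\xi_k]$, and this vanishes unless $-N\le k\le-1$. Therefore
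$$\mathrm E\big[\tfrac NL(y_L-y_0)\Sigma_1\big]+\mathrm E[y_0\Sigma_2]$$
equals the left side of (A.2).

By (4.3), $\Sigma_1$ and $\Sigma_2$ are bounded in every $\mathbb L^p$. We may thus replace their cofactors by $(V_N)_{ji}$ and $(Y_N)_{ji}$, and pass to a joint limit in law along a further subsequence. The Cauchy–Schwarz inequality gives
$$\mathrm EV_{ji}^2+\kappa^2\mathrm EY_{ji}^2\ge\sigma_{ij}^2F_\eta(\kappa),$$
where
$$\frac1{F_\eta(\kappa)}=\int_{-1}^\eta\varphi^2+\frac1{\kappa^2}\int_{-1}^0\Big(1-\frac{\varphi(t+\eta)-\varphi(t)}\eta\Big)^2dt .$$
Summing over $(i,j)$ proves (3.5).

Finally, $w=1-\varphi'$ vanishes at $-1$ and $0$, and $w'=-\kappa^2\varphi$. Integration by parts on $[-1,0]$ gives $\kappa^2\int\varphi^2=\int w(1-w)$. Hence $1/F_\eta(\kappa)\to\kappa^{-2}\int w=1/F(\kappa)$. ∎

**Proof of Lemma 3** Along the subsequence, $d=O(\gamma^{-1}N^{-3})=o(N^{-2})$. Let $\mathcal G$ be the event that $\|D_k\|\le1$ for all $0\le k\le N$. On $\mathcal G$ the matrices $W_k$ are bounded, and
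$$\Pr(\mathcal G^c)\le(N+1)d^2=o(N^{-3}).$$

*Step 1: the increments are small.* We sum the trace of (2.3) over $k$. Since $\|R_k\|_2$ is bounded by (H2),
$$\sum_{k<N}\mathrm E\big[\|\Delta_k\|^21_{\mathcal G}\big]\le Cd+C\gamma Nd=O(N^{-2}). \tag{A.3}$$

*Step 2: $P_k$ has memory $N$.* Let $\Pi(R)$ be the dominant rank-$r$ projector of a symmetric matrix $R$, set to $0$ when it is not unique. Define $\Psi_k$ as in Lemma 2, with $\psi_N=\Pi\circ\Phi_N$.

Suppose that $\rho_k\le\zeta$, for a small fixed $\zeta$. The matrix $O_k=W_k(W_k^TW_k)^{-1/2}$ has orthonormal columns, and $\|O_k-W_k\|\le C\|D_k\|$. Hence
$$\|(I-O_kO_k^T)R_kO_k\|\le\|\Delta_k\|/\gamma+C\|D_k\|.$$
The spectrum of $O_k^TR_kO_k$ exceeds the $(r+1)$th eigenvalue of $R_k$ by at least $g=(\lambda_r-\lambda_{r+1})/2$. In this situation, the $\sin\theta$ theorem [14] bounds $\|O_kO_k^T-\Pi(R_k)\|$ by $\sqrt2/g$ times the residual above.

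Since $\Pi$ is smooth near $\Lambda$ and bounded everywhere, we also have $\|\Pi(R_k)-\Pi(R')\|\le C\|R_k-R'\|$ for every symmetric $R'$. Put $b_k=\|P_k1_{\mathcal G}-\Psi_k\|_{3/2}$. Using (H1), we obtain for $k<N$
$$b_k\le\frac C\gamma\|\Delta_k1_{\mathcal G}\|_2+Cd+o(N^{-1/2})+C\big(\Pr(\rho_k>\zeta)+\Pr(\mathcal G^c)\big)^{2/3}.$$
By (A.3), (H2) and $\gamma N\to\infty$, the average of the $b_k$ is $o(N^{-1/2})$. There is thus a deterministic $k_1\le N/2$ with $b_{k_1}+b_{k_1+L}=o(N^{-1/2})$. We move the time origin to $k_1$ and set
$$V_N=\frac{N^{3/2}}L[P_L-P_0]_{21}1_{\mathcal G},\qquad Y_N=\sqrt N[P_0]_{21}1_{\mathcal G},\qquad\Xi_N=\frac{N^{3/2}}L(W_L-W_0)1_{\mathcal G}.$$
The matrix Cauchy–Schwarz inequality gives
$$\Xi_N^T\Xi_N\le\frac{N^3}L\sum_{k=0}^{L-1}\Delta_k^T\Delta_k\,1_{\mathcal G}. \tag{A.4}$$
By (A.3), $\Xi_N$ is bounded in $\mathbb L^2$, and hence so is $V_N$. Also $\Psi_0\to P_*$ in probability, so Lemma 2(a) applies. Since $\mathrm E\|Y_N\|^2\le Bm/2$, Lemma 2(b) applies when $m_\infty<\infty$.

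*Step 3: the Lyapunov inequality.* Let $Q=[W_0]_1$. By (H2), $QQ^T\to I$, $[W_0]_2\to0$ and $[W_L]_2\to0$ in probability. From
$$P_L-P_0=(W_L-W_0)W_0^T+W_L(W_L-W_0)^T$$
we obtain
$$V_N=[\Xi_N]_2Q^T+o_P(1). \tag{A.5}$$
By (A.3), $\|(W_k-W_0)1_{\mathcal G}\|_2=O(N^{-1/2})$ for $0\le k\le L$. Together with (H2), this shows that, uniformly in these $k$,
$$\|(W_k^TR_kW_k-Q^T\Lambda_1Q)1_{\mathcal G}\|_2\to0, \tag{A.6}$$
and the same holds with $\Lambda$ in place of $R_k$.

Define
$$\bar D=\frac{\gamma N^3}L\sum_{k=0}^{L-1}D_k,\qquad Z_N=Q\bar DQ^T1_{\mathcal G}.$$
Then $\mathrm E\|\bar D\|^2\le A+o(1)$, and $Z_N$ is bounded in $\mathbb L^2$. Sum (2.3) over $0\le k<L$ and multiply by $N^3/L$. The boundary term $N^3(D_L-D_0)/L$ is $O(1/(\gamma N))$ in $\mathbb L^2$. By (A.6) and the Cauchy–Schwarz inequality,
$$Q\Big(\frac{N^3}L\sum_{k=0}^{L-1}\Delta_k^T\Delta_k\Big)Q^T1_{\mathcal G}=Z_N\Lambda_1QQ^T+QQ^T\Lambda_1Z_N+o_P(1)=\mathcal L(Z_N)+o_P(1).$$
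With (A.4) and (A.5), this gives $\mathcal L(Z_N)\ge V_N^TV_N+o_P(1)$.

Take a joint subsequential limit in law of $(V_N,G_N,Z_N)$, including $Y_N$ when $m_\infty<\infty$. The first inequality of (3.6) follows. Since $QQ^T\to I$, Fatou's lemma gives the second one. It also gives the bound on $\mathrm E\|Y\|^2$.

For the third inequality, note that $\mathrm{Tr}[\Lambda(P_k^2-P_k)]=\mathrm{Tr}(D_kW_k^T\Lambda W_k)$. The contribution of $\mathcal G^c$ to its expectation is at most $C(d\Pr(\mathcal G^c)^{1/2}+d^2)=o(d)$ in absolute value. Averaging over $0\le k<L$ and using (A.6) gives
$$\tfrac14Bq\ge\mathrm E\,\mathrm{Tr}(\Lambda_1Z_N)+o(1).$$
By uniform integrability, the right side tends to $\frac12\mathrm E\,\mathrm{Tr}\,\mathcal L(Z)$. ∎

**Proof of Lemma 4** *Step 1: local coordinates.* The rank-$r$ positive semidefinite matrices near $P_*$ are smoothly parameterized by $\theta=(X,S)$, with $S$ symmetric, through
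$$P=O_X(I+S)O_X^T,\qquad O_X=\begin{bmatrix}I\\X\end{bmatrix}(I+X^TX)^{-1/2}.$$
In these coordinates,
$$P-P_*=\begin{bmatrix}S&X^T\\X&0\end{bmatrix}+O(\|\theta\|^2). \tag{A.7}$$
If $P=WW^T$, then $W=O_X(I+S)^{1/2}Q$, where the orthogonal matrix $Q$ is a smooth function of $W$. Thus $S=QDQ^T$.

In this proof, write $\rho=\|\theta\|+\|R-\Lambda\|$. As observed in [2], one step of (2.1) maps $P$ to
$$P+\gamma\big[(I-P)RP+PR(I-P)\big]+\gamma^2(I-P)RPR(I-P).$$
Hence $\theta'=\theta+\gamma f(\theta,R,\gamma)$, where $f$ is smooth for small $\rho$ and $0\le\gamma\le\gamma_0$. By (A.7),
$$f=-\mathcal D\theta+([R]_{21},0)+O(\rho^2),\qquad\mathcal D(X,S)=\big((\delta_{ij}X_{ji}),\ \mathcal L(S)\big). \tag{A.8}$$
Since $\gamma_0\lambda_1<1$, the operator norm of $\mathrm{Id}-\gamma\mathcal D$ is at most $1-2c\gamma$.

We need a finer expansion for $S$. With $v=X'-X$, we claim that
$$S'=S-\gamma\mathcal L(S)+v^Tv+O\big(\rho\,(\gamma\|S\|+\|v\|^2)\big). \tag{A.9}$$
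Recursion (2.1) commutes with right multiplication by orthogonal matrices, so we may take $Q=I$. Then
$$[W]_1=I+O(\rho),\qquad[W]_2=O(\rho),\qquad W^TRW=\Lambda_1+O(\rho),\qquad\Delta=O(\gamma\rho).$$
The identities $W^T\Delta=-\gamma SW^TRW$ and $X=[W]_2[W]_1^{-1}$ give
$$[\Delta]_1=O(\gamma\|S\|+\rho\|\Delta\|),\qquad[\Delta]_2=v+O(\rho\|\Delta\|).$$
Thus $\|\Delta\|=O(\|v\|+\gamma\|S\|)$, and $\Delta^T\Delta$ equals $v^Tv$ up to the error allowed in (A.9). Finally, $S'=Q'D'Q'^T$ with $Q'=I+O(\gamma\rho)$. So (A.9) follows from (2.3).

*Step 2: localization.* Let $\mathcal A$ be the event that $\|P_0-P_*\|\le\zeta_1$ and that $\|\hat R_k-\Lambda\|\le\zeta_1$ for all $0\le k\le e^{\sqrt N}+2$. Bernstein's inequality and $\max h_l=O(1/N)$ give $\Pr(\mathcal A^c)\le Ce^{\sqrt N-cN}$. On $\mathcal A$ the safeguard is inactive, and induction with (A.8) gives
$$\|\theta_{k+1}\|\le(1-c\gamma)\|\theta_k\|+C\gamma\|\hat R_k-\Lambda\|,\qquad\rho_k\le C\zeta_1. \tag{A.10}$$
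The matrices $W_k$ are bounded, and the moments of the stationary processes (4.1) and (4.2) grow at most polynomially in $N$. The contribution of $\mathcal A^c$ is therefore negligible, and the norms below are taken on $\mathcal A$.

We use the following elementary fact. If $\|u_{k+1}\|\le(1-c\gamma)\|u_k\|+\gamma w_k$ for $k\ge k_0$, then
$$\|u_k\|_p\le e^{-c\gamma(k-k_0)}\|u_{k_0}\|_p+C\sup_{k_0\le l<k}\|w_l\|_p. \tag{A.11}$$
We apply it in at most four successive stages, allowing $\log^2N/(5\gamma)$ steps for each. The initial terms are then smaller than every power of $N$. They can be omitted because $\nu\ge N^{-2}$.

*Step 3: the velocity.* Equations (4.3), (A.10) and (A.11) give $\|\rho_k\|_p=O(N^{-1/2})$ for every $p$. Subtracting (4.1) from the recursion for $X_k$ then gives
$$\|X_k-\bar X_k\|_p=O(1/N),\qquad\|v_k-\bar v_k\|_p=O(\gamma/N). \tag{A.12}$$

A second estimate comes from taking differences. With $\nabla$ the forward difference, the smoothness of $f$ gives
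$$\nabla\theta_{k+1}=(\mathrm{Id}-\gamma\mathcal D)\nabla\theta_k+\gamma([\nabla\hat R_k]_{21},0)+O\big(\gamma(\rho_k+\rho_{k+1})(\|\nabla\theta_k\|+\|\nabla\hat R_k\|)\big).$$
By (4.3), $\|\nabla\hat R_k\|_p=O(\omega)$. For small $\zeta_1$, (A.11) therefore gives $\|\nabla\theta_k\|_p=O(\omega)$. Subtracting the linear recursion for $\bar v_k$ and applying (A.11) again, we obtain
$$\|v_k-\bar v_k\|_p=O(\omega/\sqrt N).$$
With (A.12) and the hypothesis of the lemma, this shows that $\|v_k-\bar v_k\|_p=o(\nu)$. Also, $\|\bar v_k\|_p=O(\nu)$ by (4.3).

*Step 4: the deviation.* Equations (4.2), (A.9) and (A.11) show that $\bar S_k$ and $S_k$ are $O(\nu^2/\gamma)$ in every $\mathbb L^p$. The remainder in (A.9) and the difference $v_k^Tv_k-\bar v_k^T\bar v_k$ are then both $o(\nu^2)$ in every $\mathbb L^p$. A last application of (A.11) gives $\|S_k-\bar S_k\|_p=o(\nu^2/\gamma)$, which is the assertion on $Q_kD_kQ_k^T$.

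The formula for the weighted trace follows from
$$\mathrm{Tr}[\Lambda(P^2-P)]=\mathrm{Tr}(\Lambda_1S)+O(\|\theta\|\,\|S\|).$$
Finally, (4.1) gives $\nu=O(\gamma N^{-1/2})$, so $\|S_k\|_2=O(1/N)$. The formula for the MSE now follows from (A.7) and (A.12). ∎
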